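# Worst-Case Horizon Limits for State Convergence of Reference-Governed Input-Constrained MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RGMPC scheme of Castroviejo-Fernandez, Leung and Kolmanovsky solves an input constrained Model Predictive Control (MPC) problem of horizon $N$ and extends the solution with a saturated LQR. The resulting plan is adopted if it respects the constraints and enters a terminal set within a governor horizon $N_{\tt RG}$. Every adopted plan converges to its set-point. This paper asks whether the state does too, given that plans keep being replaced. For stabilizable linear plants with compact convex constraints and Riccati terminal cost, convergence to a strictly admissible set-point holds if $N_{\tt RG}\le N+1$. Without poles outside the closed unit disk, it holds for every $N_{\tt RG}$ once $N$ is large. With one such pole and polytopic input constraints, it holds if $N_{\tt RG}\le 2N-c$ for a constant $c$. Two fixed multi-input plants show that the bounds $2N-c$ and $N+1$ are sharp in the worst case, the former up to the constant. The first has one unstable pole and a periodic execution whenever $N_{\tt RG}\ge 2N+1$. The second has two unstable poles and, whenever $N\ge2$ and $N_{\tt RG}\ge N+2$, a false, locally attracting equilibrium at which every test is passed. An additional scalar test restores convergence for all horizons.

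## 1 Introduction

Model Predictive Control (MPC) computes a sequence of future inputs, applies the first one and then computes a new sequence. The closed-loop trajectory can therefore differ from every predicted one. This matters when MPC is supervised by a reference governor [2], whose decisions rest on a prediction of the closed loop.

The RGMPC scheme of [1] avoids the cost of such a prediction. It solves one input constrained MPC (uMPC) problem per time step, pads the solution with a saturated Linear Quadratic Regulator (LQR), and tests this single plan. In [1, Lemma 5 and Theorem 1] it is shown that the constraints are enforced and that the reference reaches its target in finite time. Convergence of the state is then deduced from the convergence of one certified plan. However, [1, Algorithm 1] continues to replace its plan after the target reference is reached. This raises the question studied here: *for which horizons can RGMPC keep adopting plans that lead to the target without ever arriving?*

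Existing stability results do not settle it. For a long enough horizon, MPC with Riccati terminal cost solves the infinite-horizon problem [3], [4]. Without terminal constraints, stability is known on sublevel sets of the cost [5], [6] and on compact subsets of the interior of the viability kernel [7]. In these results the required horizon or weight depends on the set. The set certified by RGMPC itself changes with the horizons, and it can approach the boundary of the null controllable region. Stability results with a simulated tail [8] include that tail in the cost, which RGMPC does not. For a general linear MPC law, global stability is undecidable [9].

We show that the worst-case answer depends on the number of unstable poles.

| Unstable poles | The state converges if | One fixed plant fails for all |
|---|---|---|
| none | $N\ge N_0$, any $N_{\tt RG}$ | — |
| one (polytopic input set) | $N_{\tt RG}\le 2N-c$ | $N\ge1$, $N_{\tt RG}\ge 2N+1$ |
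| two or more | $N_{\tt RG}\le N+1$ | $N\ge 2$, $N_{\tt RG}\ge N+2$ |

The standing assumptions are those of [1], and the constants $N_0$ and $c$ do not depend on the horizons. The first row and the sufficiency of $N_{\tt RG}\le N+1$ follow from the classical arguments of [3]–[5]. The main contributions are the bound $2N-c$ and the two multi-input counterexamples, in which the plant, weights and constraints are the same for all horizons. The counterexamples show that the state convergence claim of [1, Theorem 1] needs a further hypothesis for the algorithm as listed there, and that a long MPC horizon is not enough.

Section 2 recalls the RGMPC scheme. Section 3 establishes the convergence results and gives a modified test that works for all horizons. Section 4 contains the counterexamples.

**Notations:** $\|x\|_W^2=x^\top Wx$ and $(a,b)=[a^\top,b^\top]^\top$. The vector $e_i$ is the $i$-th unit vector, $\mathbf 1$ is the vector of ones and $x^{(i)}$ is the $i$-th entry of $x$. An *unstable pole* is an eigenvalue of modulus strictly greater than one, counted with algebraic multiplicity. The Euclidean projection onto $\mathcal U$ is $\Pi_{\mathcal U}$.

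## 2 Preliminaries

### 2.1 Class of systems

The plant and its constraints are

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad (x_k,u_k)\in\mathcal Z=\mathcal X\times\mathcal U,\tag{1}$$

where $\mathcal X$ and $\mathcal U$ are compact convex neighborhoods of the origin. A reference $v$ determines a steady state $(x_{ss}(v),u_{ss}(v))$, linear in $v$, with output $v$. References belong to a compact convex set $\mathcal R$ whose steady states lie in $\operatorname{Int}\mathcal Z$.

**Assumption 1.** $(A,B)$ is stabilizable.

### 2.2 Input constrained MPC

**Assumption 2.** The weights $Q$ and $R$ are positive definite, and $P$ is the stabilizing solution of the associated discrete algebraic Riccati equation.

Let $S=R+B^\top PB$ and $K=-S^{-1}B^\top PA$. The LQR law is $g(x,v)=u_{ss}(v)+K(x-x_{ss}(v))$. The Riccati equation is equivalent to the identity

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2 .\tag{2}$$

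Given $x_0=x$, uMPC minimizes

$$\sum_{j=0}^{N-1}\Big(\|x_j-x_{ss}(v)\|_Q^2+\|u_j-u_{ss}(v)\|_R^2\Big)+\|x_N-x_{ss}(v)\|_P^2\tag{3}$$

subject to the dynamics and $u_j\in\mathcal U$. The minimizer is unique. By (2), it also minimizes

$$W=\sum_{j=0}^{N-1}\|u_j-g(x_j,v)\|_S^2.\tag{4}$$

### 2.3 The RGMPC scheme

The *plan* from $(x,v)$ is the trajectory $\{(x_j^{ext},u_j^{ext})\}_{j\ge0}$ that starts at $x$, uses the optimal inputs for $j<N$, and uses $u_j^{ext}=\Pi_{\mathcal U}\,g(x_j^{ext},v)$ for $j\ge N$.

Let $\mathcal O_\infty(v)$ be the set of states from which the LQR loop satisfies all constraints forever. The terminal set $\mathcal I(v)\subseteq\mathcal O_\infty(v)$ is forward invariant for that loop. A plan is *certified*, written $x\in\mathcal P(v)$, if

$$(x_j^{ext},u_j^{ext})\in\mathcal Z\quad(0\le j\le N_{\tt RG}-2),\qquad x^{ext}_{N_{\tt RG}-1}\in\mathcal I(v).\tag{5}$$

By (4), once a plan reaches a state from which the LQR inputs remain in $\mathcal U$, it follows the LQR from then on. Thus a certified plan satisfies the constraints for all $j$, and it stays in $\mathcal I(v)$ for $j\ge N_{\tt RG}-1$.

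**Assumption 3.** There is $\epsilon>0$ such that $x\in\mathcal P(v)$ whenever $v\in\mathcal R$ and $\|x-x_{ss}(v)\|\le\epsilon$.

This holds automatically if $\mathcal I(v)=\mathcal O_\infty(v)$. Algorithms 1 and 2 of [1] can be stated together as follows.

> **Algorithm 1 (RGMPC).** Let $v_0,r\in\mathcal R$, $x_0\in\mathcal P(v_0)$, $\kappa^0\in(0,1]$ and $N_{\tt a}\in\mathbb N$. At time $0$, adopt the plan from $(x_0,v_0)$ and apply its first input. At time $k\ge1$, with $k'$ the last adoption time:
>
> 1. Propose $v^+=v_{k-1}+\kappa_k(r-v_0)$, where $\kappa_k=\kappa^0/\max\{1,k-k'-N_{\tt a}\}$ is reduced if needed so that $v^+$ does not pass $r$.
> 2. If $x_k\in\mathcal P(v^+)$, set $v_k=v^+$ and adopt the plan from $(x_k,v^+)$. Otherwise set $v_k=v_{k-1}$.
> 3. Apply the next unused input of the most recently adopted plan.

## 3 Convergence of the RGMPC scheme

Assumptions 1–3 are in force throughout this section. We first recall the behavior of the reference.

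**Lemma 1** ([1]). *Algorithm 1 enforces the constraints, and $v_k=r$ for all large $k$.*

**Proof:** Only certified plans are followed, so the constraints hold. Certified plans converge to their steady states uniformly, since after $N_{\tt RG}-1$ steps they follow the LQR from a point of $\mathcal X$. The proposed increment tends to zero as $k-k'$ grows. By Assumption 3, there is therefore $\bar n$ such that an adoption occurs at least every $\bar n$ steps. Each adoption after time $0$ either has $v_k=r$ or has $\kappa_k\ge\kappa^0/\bar n$. ∎

It remains to study executions that start with the adoption of a plan for $r$ and always propose $v^+=r$. Up to the end of the proof of Theorem 1, we translate the steady state of $r$ to the origin and omit the reference. Let

$$\mathcal O=\{x\mid K(A+BK)^jx\in\mathcal U\ \ \forall j\ge0\}.$$

This closed set contains $\mathcal I$ and a neighborhood of the origin. A plan is *exact* if $x_j^{ext}\in\mathcal O$ for some $j\le N$, and *inexact* otherwise.

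**Lemma 2.** *If an exact plan is adopted, then $x_k\to0$.*

**Proof:** An exact plan has $x_N^{ext}\in\mathcal O$ and $u_N^{ext}=Kx_N^{ext}$. Consider (4) with initial state $x_1^{ext}$. By the principle of optimality, $u_1^{ext},\dots,u_{N-1}^{ext}$ minimize the sum of its first $N-1$ terms, and $u_N^{ext}$ makes the last term zero. The plan from $x_1^{ext}$ is therefore the shifted plan, which is again exact. By induction, the closed loop follows the original plan whatever the outcomes of later tests. ∎

Let $V_\ell(x)$ be the minimum of (3) with horizon $\ell$. Choose $c_1>0$ such that $\|x\|_Q^2\ge c_1$ outside $\mathcal O$. As in [3], [5], every inexact plan satisfies

$$V_{N-j}(x_j^{ext})\ge c_1(N-j),\qquad 0\le j\le N.\tag{6}$$

If $A$ has exactly one unstable pole $\lambda$, then $\lambda$ is real. We use coordinates $x=(\zeta,\eta)$ in which

$$\zeta_{k+1}=\lambda\zeta_k+b^\top u_k,\qquad \eta_{k+1}=A_2\eta_k+B_2u_k.$$

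Here $A_2$ has no unstable pole, and $b\ne0$ by Assumption 1. If $A$ has no unstable pole, $\zeta$ is absent.

**Lemma 3.** *If $A$ has at most one unstable pole, there is $c_0$ such that $V_\ell((0,\eta))\le c_0$ for all $\ell\ge 0$ and all $(\zeta,\eta)\in\mathcal X$.*

**Proof:** We use the low-gain theorem [10]. If $(F,G)$ is stabilizable and $F$ has no unstable pole, then for every bounded set and every $\varepsilon>0$ there is a stabilizing linear feedback whose inputs have norm at most $\varepsilon$ along all trajectories from that set.

By (2), the infinite-horizon cost of a trajectory that tends to zero with inputs in $\mathcal U$ bounds every $V_\ell$ at its initial state. Without an unstable pole, the claim follows by applying the theorem to $(A,B)$.

With one unstable pole, apply it to $(A_2,(A_2-\lambda I)B_2)$. This pair is stabilizable because $A_2-\lambda I$ is invertible and commutes with $A_2$. Let $\chi_k$ and $w_k$ be its state and input from $\chi_0=A_2\eta$. Set $w_{-1}=0$ and $u_k=w_k-\lambda w_{k-1}$. By induction, the response of (1) from $(0,\eta)$ is

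$$x_{k+1}=(b^\top w_k,\ \chi_k+B_2w_k).$$

For small $\varepsilon$ all $u_k$ lie in $\mathcal U$. The states and inputs decay exponentially, uniformly in $\eta$, which bounds the cost. ∎

With one unstable pole, call a step $(x_j,u_j)\mapsto x_{j+1}$ *extremal* if $\zeta_j\ne0$, $\operatorname{sign}\zeta_{j+1}=\operatorname{sign}(\lambda\zeta_j)$, and $u_j$ minimizes $\operatorname{sign}(\lambda\zeta_j)\,b^\top u$ over $\mathcal U$. Such a step uses all the available input against the unstable mode.

**Lemma 4.** *Let $A$ have exactly one unstable pole and let $\mathcal U$ be a polytope. There is $M\in\mathbb N$, independent of both horizons, such that the steps $0\le j<N-M$ of every certified inexact plan are extremal.*

**Proof:** Write the plan as $(x_j,u_j)$ and define

$$p_N=2Px_N,\qquad p_j=2Qx_j+A^\top p_{j+1},\qquad n_j=2Ru_j+B^\top p_{j+1}.$$

The vector $n_j$ is the gradient of (3) with respect to $u_j$, so $u_j$ minimizes $n_j^\top u$ over $\mathcal U$. The cost from time $j$ onward is jointly convex in $x_j$ and the remaining inputs, and its gradient with respect to $x_j$ is $p_j$. Hence, for all $x'$,

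$$V_{N-j}(x')\ge V_{N-j}(x_j)+p_j^\top(x'-x_j).$$

Let $\pi_j$ be the $\zeta$-component of $p_j$. Taking $x'=(0,\eta_j)$ and using (6) and Lemma 3 gives

$$\pi_j\zeta_j\ge c_1(N-j)-c_0.\tag{7}$$

Since the plan stays in $\mathcal X$, there are constants $c_2,c_3>0$ such that $|\zeta_j|\le c_2$ and

$$|\pi_j-\lambda\pi_{j+1}|\le(|\lambda|-1)c_3.\tag{8}$$

Thus $|\pi_j|-c_3\ge|\lambda|(|\pi_{j+1}|-c_3)$. Choose an integer $\ell_0$ with $c_1\ell_0-c_0\ge c_2(c_3+1)$. For $N-j\ge\ell_0$, (7) and backward induction yield

$$\operatorname{sign}\pi_j=\operatorname{sign}\zeta_j\neq0,\qquad |\pi_j|\ge c_3+|\lambda|^{N-j-\ell_0}.$$

For $N-j>\ell_0$, (8) then shows that $\pi_j$ has the sign of $\lambda\pi_{j+1}$. Therefore $\operatorname{sign}\zeta_{j+1}=\operatorname{sign}(\lambda\zeta_j)$.

The powers of $A_2$ grow at most polynomially, so the $\eta$-component of $p_{j+1}$ is bounded by a fixed polynomial in $N-j$. Consequently

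$$\frac{n_j}{|\pi_{j+1}|}-\operatorname{sign}(\lambda\zeta_j)\,b\ \to\ 0\qquad\text{as }N-j\to\infty,$$

uniformly over the plans considered. A vertex of $\mathcal U$ that does not minimize $\pm b^\top u$ does not minimize any sufficiently close linear function either. There are finitely many vertices, so for large $N-j$ every minimizer of $n_j^\top u$ minimizes $\operatorname{sign}(\lambda\zeta_j)\,b^\top u$. ∎

Next we measure how far $\zeta$ is from the values that cannot be recovered. Let $\sigma=\operatorname{sign}\lambda$. For $s=\pm1$ define

$$\alpha_s=\max_{u\in\mathcal U}(-s\,b^\top u)>0,\qquad \varrho_s=\sum_{\ell\ge1}|\lambda|^{-\ell}\alpha_{\sigma^\ell s},\qquad d_s(x)=\varrho_s-s\zeta .$$

For $\zeta\neq0$, let $d(x)=d_{\operatorname{sign}\zeta}(x)$. Then $d(x)\le\varrho:=\max\{\varrho_1,\varrho_{-1}\}$.

**Lemma 5.** *Let $A$ have exactly one unstable pole. An extremal step multiplies $d$ by $|\lambda|$. Moreover, there is $\underline d>0$, independent of both horizons, such that every certified plan satisfies*

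$$d_s(x_i^{ext})\ge \underline d\,|\lambda|^{-\max\{N_{\tt RG}-1-i,\,0\}},\qquad i\ge0,\ s=\pm1.\tag{9}$$

**Proof:** Since $|\lambda|\varrho_s=\alpha_{\sigma s}+\varrho_{\sigma s}$, every $u\in\mathcal U$ satisfies

$$d_{\sigma s}(Ax+Bu)=|\lambda|d_s(x)-(\alpha_{\sigma s}+\sigma s\,b^\top u)\le|\lambda|d_s(x).\tag{10}$$

For an extremal step and $s=\operatorname{sign}\zeta$, equality holds and the next value of $\zeta$ has sign $\sigma s$. This proves the first claim.

By (10), if $\min_sd_s$ is nonpositive it remains so, whereas $\min_sd_s(0)>0$. Every point of $\mathcal O$ is steered to zero by inputs in $\mathcal U$. Hence $\min_sd_s$ has a positive minimum $\underline d$ on the compact set $\mathcal O\cap\mathcal X$, which contains $\mathcal I$. This gives (9) for $i\ge N_{\tt RG}-1$. Applying (10) backward gives it for smaller $i$. ∎

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 yields $x_k\to x_{ss}(r)$ in each of the following cases:*

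*(a) $N_{\tt RG}\le N+1$;*

*(b) $A$ has no unstable pole and $N\ge N_0$;*

*(c) $A$ has exactly one unstable pole, $\mathcal U$ is a polytope and $N_{\tt RG}\le 2N-c$.*

*The constants $N_0$ and $c$ depend only on $A,B,Q,R,\mathcal X,\mathcal U$ and $r$.*

**Proof:** By Lemma 1, we may start at an adoption of $r$. In case (a), every certified plan is exact by (5). In case (b), the same is true for $N>c_0/c_1$, by (6) and Lemma 3. Both cases follow from Lemma 2.

For (c), choose $M'\in\mathbb N$ with $|\lambda|^{M'}\underline d\ge\varrho$, and set $c=2M+M'$. By (a), we may assume $N_{\tt RG}>N$, so that $N>2M+M'$. Suppose the state does not converge to zero. Then infinitely many plans are adopted, and by Lemma 2 all of them are inexact.

Consider two consecutive adoptions, $i$ steps apart, and let $x$ be the state at the second. The first $N-M$ steps of the plan from $x$ are extremal by Lemma 4. Lemma 5 gives

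$$d(x)\le\varrho|\lambda|^{M-N}\le \underline d\,|\lambda|^{M+M'-N}.$$

But $x$ is also the $i$-th state of the earlier certified plan. Comparing with (9),

$$\max\{N_{\tt RG}-1-i,\,0\}\ge N-M-M'>0 .$$

It follows that $i\le N_{\tt RG}-1-N+M+M'<N-M$. Thus every plan is replaced before it leaves its extremal part, and every step of the closed loop is extremal. By Lemma 5, $d(x_k)$ is positive and is multiplied by $|\lambda|>1$ at each step. This contradicts $d\le\varrho$. ∎

**Remark 1.** If all tests are eventually passed, then eventually $i=1$ in this proof. With one unstable pole and polytopic $\mathcal U$, such executions therefore converge for every $N_{\tt RG}$ as soon as $N>M$. Theorem 4 shows that this fails with two unstable poles.

All restrictions on the horizons can be removed by comparing costs, as is done in suboptimal MPC [11]. For a certified plan, let

$$D(x,v)=\sum_{j\ge0}\|u_j^{ext}-g(x_j^{ext},v)\|_S^2 .$$

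The terms with $j\ge N_{\tt RG}-1$ vanish, so $D$ is available from the simulation used in (5). Let $E_k$ be the sum of those terms of the stored plan that have not been applied before time $k$.

**Theorem 2.** *Let Assumptions 1–3 hold and fix $\gamma\ge0$. In step 2 of Algorithm 1, require also that*

$$D(x_k,v^+)\le E_k+\gamma\|v^+-v_{k-1}\|.\tag{11}$$

*Then, for all horizons and any number of unstable poles, the constraints hold, $v_k$ reaches $r$ in finite time, and $x_k\to x_{ss}(r)$.*

**Proof:** After decreasing $\epsilon$ in Assumption 3, we have $D(x,v)=0$ whenever $\|x-x_{ss}(v)\|\le\epsilon$. Thus (11) holds for the adoptions used in the proof of Lemma 1, and that proof is unchanged.

Let $\Delta_k=u_k-g(x_k,v_k)$. Whether or not a plan is adopted at time $k\ge1$,

$$E_{k+1}\le E_k+\gamma\|v_k-v_{k-1}\|-\|\Delta_k\|_S^2 .$$

Summing gives $\sum_{k\ge0}\|\Delta_k\|_S^2\le D(x_0,v_0)+\gamma\|r-v_0\|$, so $\Delta_k\to0$. Once $v_k=r$, the error $x_k-x_{ss}(r)$ evolves with the Schur matrix $A+BK$ and the input $B\Delta_k$. It therefore tends to zero. ∎

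## 4 Illustrative examples

We return to the unmodified Algorithm 1. In all examples $r=0\in\operatorname{Int}\mathcal R$ and $\mathcal I(v)=\mathcal O_\infty(v)$, so Assumption 3 holds.

### 4.1 Choice of the plant and weights

It is convenient to prescribe the summand of (4) directly. Any stabilizing gain is optimal for a cost with cross terms [12]. The next lemma removes those terms by storing the previous state and input.

**Lemma 6.** *Let $\xi^+=F\xi+Gu$ and $L(\xi,u)=\|u-K_0\xi\|_S^2$, with $S$ positive definite and $F+GK_0$ Schur. The plant with state $x_k=(\xi_k,\xi_{k-1},u_{k-1})$ admits weights satisfying Assumption 2 for which $Kx=K_0\xi$ and, when $v=0$, $W=\sum_{j<N}L(\xi_j,u_j)$. The plant is stabilizable, and its nonzero poles are those of $F$.*

**Proof:** Let $P_0$ solve $P_0-(F+GK_0)^\top P_0(F+GK_0)=I$. Consider the quadratic form

$$(\xi,u)^\top H(\xi,u)=L(\xi,u)+\varepsilon\big(\|\xi\|_{P_0}^2-\|F\xi+Gu\|_{P_0}^2\big).$$

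The bracket equals $\|\xi\|^2$ on the kernel of $L$, so $H$ is positive definite for small $\varepsilon>0$. Choose $\delta>0$ such that $H-\delta I$ is positive definite, and set

$$Q=\operatorname{diag}(\delta I,H-\delta I),\qquad R=\delta I,\qquad P=\operatorname{diag}(\varepsilon P_0,H-\delta I).$$

Substitution gives (2) with $Kx=K_0\xi$. The added states contribute only zero eigenvalues to $A$ and to $A+BK$. ∎

We take the stored input as the output $y$. In each example $I-F$ is invertible, so the steady state is unique and $u_{ss}(v)=v$. Each $L$ below is a positively weighted sum of squares of linear forms, one per input, whose $u$-parts are independent. It therefore has the required form, with $K_0$ found by solving $L=0$.

**Remark 2.** The threshold $N_0$ in Theorem 1(b) must depend on the plant. Given $N$, let $u=(\mu,\nu)\in[-1,1]^2$, let $\xi$ hold the last $N$ values of $\mu$, and take

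$$L=\mu_k^2+(\mu_k+\nu_k-4\mu_{k-N})^2,\qquad \mathcal X=\{x\mid\|x\|_\infty\le2\}.$$

All poles are zero. From $\xi=\mathbf 1$, each term of $W$ is minimized by $(1,1)$, so $\xi$ remains at $\mathbf 1$ under uMPC. The padding uses $\mu=0$ and gives $\xi_{2N}=0$. Hence the plan is certified whenever $N_{\tt RG}\ge2N+1$.

### 4.2 One unstable pole

**Theorem 3.** *There are a plant with two inputs and exactly one unstable pole, weights, and polytopic constraints, satisfying Assumptions 1–3, with the following property. For every $N\ge1$ and every $N_{\tt RG}\ge2N+1$, Algorithm 1 has a nonconstant periodic execution with $v_k\equiv r$.*

**Proof:** Apply Lemma 6 with $u=(\mu,\nu)\in[-1,1]^2$ and

$$\xi^+=3\xi-2\mu,\qquad L=(\xi^+)^2+(\xi^++12\xi-\nu)^2 .$$

The LQR is $(\mu,\nu)=(3\xi/2,12\xi)$, and it gives $\xi^+=0$. Writing $x=(\xi,\xi^-,\mu^-,\nu^-)$, take

$$\mathcal X=\{x\mid \|x\|_\infty\le1,\ |\nu^--\xi^-|\le2/3\}.$$

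For $0\le j<N$, let $\rho_j=\xi_{j+1}+12\xi_j-\nu_j$. Set $\rho_N=p_{N+1}=0$ and

$$p_j=\xi_j+\rho_{j-1}+12\rho_j+3p_{j+1},\qquad 1\le j\le N.\tag{12}$$

Then $\partial W/\partial\mu_j=-4p_{j+1}$ and $\partial W/\partial\nu_j=-2\rho_j$. A feasible sequence is therefore optimal if and only if, for all $j<N$,

$$p_{j+1}\ne0\Rightarrow\mu_j=\operatorname{sign}p_{j+1},\qquad \rho_j\ne0\Rightarrow\nu_j=\operatorname{sign}\rho_j .\tag{13}$$

Define $\theta_j=1-2\cdot3^j/(3^N+1)$ for $0\le j\le N$. These numbers satisfy

$$\theta_{j+1}=3\theta_j-2,\qquad \theta_j>\tfrac79\ \ (j\le N-2),\qquad \tfrac13<\theta_{N-1}\le\tfrac12,\qquad \theta_N=-\theta_0\le-\tfrac12 .$$

*Step 1: the plan from any $x\in\mathcal X$ with $\xi=\theta_0$ is certified.* The inputs $u_j=(1,1)$, $j<N$, give $\xi_j=\theta_j$ and $\rho_j\ge2$. By (12), $p_1,\dots,p_N$ are positive, so these inputs are optimal. The saturated LQR then passes through $-\theta_0,\dots,-\theta_{N-1}$ with $\nu=-1$ and reaches $\xi_{2N}=0$. All constraints hold, and $x^{ext}_{2N}\in\mathcal O_\infty(0)$.

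*Step 2: no plan from $\xi=\theta_i$, $1\le i\le N-1$, is certified.* A certified plan has $|\xi_j|\le1$ and $|\nu_j-\xi_j|\le2/3$ for all $j$. Consequently $|\rho_j|\le14$, and each of $\mu_j=1$ and $\nu_j=1$ forces $\xi_j\ge1/3$. By (13), for $j<N$,

$$\big(p_{j+1}>0\ \text{ or }\ \rho_j>0\big)\ \Rightarrow\ \xi_j\ge\tfrac13\ \Rightarrow\ \rho_j\ge2 .$$

The same implications hold with all signs reversed.

Suppose $\xi_{j-1}\ge1/3$ with $1\le j<N$. Then $\rho_{j-1}\ge2$ and $p_j\ge0$. If $\xi_j\le-1/3$, then $\rho_j\le-2$ and $p_{j+1}\le0$, so (12) gives $p_j\le14-24<0$, a contradiction. Therefore $\xi_j>-1/3$. It follows that $\rho_j\ge0$ and $p_{j+1}\ge0$, so $p_j\ge1$. We have shown that

$$\xi_{j-1}\ge\tfrac13\ \Rightarrow\ \mu_{j-1}=1\ \text{ and }\ \xi_j>-\tfrac13,\qquad 1\le j<N.$$

Starting from $\theta_i$, induction gives $\xi_{N-i}=\theta_N>-1/3$, which is false.

*Step 3: the execution.* Start with $v_0=0$ and $x_0=(\theta_0,-\theta_{N-1},-1,-1)\in\mathcal X$. The initial plan is kept at times $1,\dots,N-1$, and $x_N=-x_0$. By symmetry, the negative of the initial plan is adopted at time $N$ and kept for $N$ steps. The execution has period $2N$. ∎

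Theorem 3 exhibits a single periodic execution and makes no claim of attraction. In the next example the failure occurs on an open set.

### 4.3 Two unstable poles

**Theorem 4.** *There are a plant with five inputs and exactly two unstable poles, weights, and box constraints, satisfying Assumptions 1–3, with the following property. For every $N\ge2$ there are a state $x^\star$, with $\|x^\star-x_{ss}(r)\|>10$, and a neighborhood of $(x^\star,r)$ such that, for every $N_{\tt RG}\ge N+2$ and every $(x_0,v_0)$ in that neighborhood, Algorithm 1 passes every test and $x_k\to x^\star$.*

The plant consists of two scalar modes that exchange coordinates at each step. At the end of the horizon, the cost favors much progress in the second coordinate and little in the first. The optimizer uses its first move to slow down the mode that will end in the first coordinate. One step later the roles are exchanged, and the other mode is slowed down.

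**Proof:** Let $\lambda=100$. Apply Lemma 6 to

$$\xi^+=F\xi-\begin{bmatrix}u^{(1)}+u^{(3)}\\u^{(2)}+u^{(3)}\end{bmatrix},\qquad F=\lambda\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

$$L=\|\xi^+-a\,u^{(4)}\|^2+(u^{(4)})^2+\tfrac1{20}\varphi^2+10^{-5}\psi^2,$$

where $a=(10.01,\,8.0001)$, $\omega=(0.02,\,0.0001)$ and

$$\varphi=u^{(3)}-2\omega^{(1)}u^{(1)}-2\omega^{(2)}u^{(2)}-u^{(5)},\qquad \psi=10u^{(3)}-u^{(2)} .$$

The constraints are $\|x\|_\infty\le1000$ and $-\bar u\le u\le\bar u$, with $\bar u=(900,\,900,\,90,\,1,\,43.82)$.

With $f=F\xi$, the LQR is

$$u^{(1)}=f^{(1)}-\tfrac1{11}f^{(2)},\qquad u^{(2)}=\tfrac{10}{11}f^{(2)},\qquad u^{(3)}=\tfrac1{11}f^{(2)},\qquad u^{(4)}=0,\tag{14}$$

with $u^{(5)}$ determined by $\varphi=0$. It gives $\xi^+=0$. The point $\bar\xi=(10,10)$ is an equilibrium for the input $\bar u$, and

$$\bar\xi-a=(F-I)\omega,\qquad \varphi(\bar u)=10,\qquad \psi(\bar u)=0 .$$

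*Step 1: optimality conditions.* Take $v=0$. Let $i=1$ if $N$ is odd and $i=2$ if $N$ is even, and let $i'=3-i$. Then $F^{N-1}e_i=\lambda^{N-1}e_1$ and $F^{N-1}e_1=\lambda^{N-1}e_i$. Consider the inputs

$$u_0=\bar u-we_i,\qquad u_1=\dots=u_{N-1}=\bar u,\qquad 0<w<1.\tag{15}$$

The deviations $z_j=\bar\xi-\xi_j$ obey $z_1=Fz_0-we_i$ and $z_{j+1}=Fz_j$ for $1\le j<N$. Define

$$p_j=\sum_{l=j}^NF^{l-j}(\xi_l-a),\qquad t_j=p_j+\omega .$$

Using $\xi_l-a=(F-I)\omega-z_l$ and $F^2=\lambda^2I$, we obtain

$$t_j=F^\ell\omega-\lambda^{2\ell-2}h_\ell z_j,\qquad \ell=N+1-j,\qquad h_\ell=\sum_{l=0}^{\ell-1}\lambda^{-2l}.\tag{16}$$

Differentiating $W$ gives

$$-\tfrac12\nabla_{u_j}W=\begin{bmatrix}p_{j+1}^{(1)}+\omega^{(1)}\varphi_j/10\\ p_{j+1}^{(2)}+\omega^{(2)}\varphi_j/10+10^{-5}\psi_j\\ \mathbf 1^\top p_{j+1}-\varphi_j/20-10^{-4}\psi_j\\ a^\top(\xi_{j+1}-a)-1\\ \varphi_j/20\end{bmatrix}.\tag{17}$$

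For $j\ge1$ we have $\varphi_j=10$ and $\psi_j=0$. For $j=0$ we have $\varphi_0=10+2\omega^{(i)}w$, while $\psi_0=w$ if $i=2$ and $\psi_0=0$ otherwise. Entry $i$ of (17) at $j=0$ is thus $t_1^{(i)}+q_iw$, where

$$q_1=8\cdot10^{-5},\qquad q_2=10^{-5}+2\cdot10^{-9}.$$

Both constants lie in $(0,\lambda^{-2})$. The sequence (15) is optimal if

$$t_1^{(i)}+q_iw=0\tag{18}$$

and all the other entries of (17), for $0\le j<N$, are positive.

*Step 2: an equilibrium.* Define $\beta$ by

$$1/\beta=h_N-q_i(\lambda^2-1)\lambda^{2-2N}.$$

Since $h_N-h_{N-1}=\lambda^{2-2N}$, we have $1\le h_{N-1}<1/\beta<h_N<1/0.9999$. In particular, $0.9999<\beta<1$. Set

$$z_0=z^\star:=\beta\lambda^{-N}(e_i+Fe_i),\qquad w=w^\star:=(\lambda^2-1)\beta\lambda^{-N}\in(0,1).$$

Then $z_1=z^\star$ and $z_N=\beta(1/\lambda,1)$. Since $F\omega=(1/\lambda,2)$, (16) becomes

$$t_j=F^{\ell-1}\big((1-\beta h_\ell)/\lambda,\ 2-\beta h_\ell\big).$$

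For $\ell=N$ this gives $t_1^{(i)}=\lambda^{N-2}(1-\beta h_N)=-q_iw^\star$, which is (18). The remaining entries of (17) are checked as follows.

- For $j\ge1$, the vector $t_{j+1}$ has $\ell\le N-1$, so $\beta h_\ell<1$. Both of its entries are positive and one exceeds $1$. The first three entries of (17) are $t_{j+1}^{(1)}$, $t_{j+1}^{(2)}$ and $\mathbf 1^\top t_{j+1}-0.5201$, which are positive.
- For $j=0$, we have $t_1^{(i')}=\lambda^{N-1}(2-\beta h_N)>99$ and $t_1^{(i)}>-10^{-4}$. Entries $i'$ and $3$ therefore exceed $98$.
- Since $z_N=(\beta/100,\beta)$, $z_{N-1}=(\beta/100,\beta/10^4)$ and $F^{-2}=\lambda^{-2}I$, we have $z_j\le(0.01,1)$ entrywise for $1\le j\le N$. Hence $\xi_j-a\ge(-0.02,0.9999)$, and entry $4$ exceeds $6$. Entry $5$ is at least $1/2$.

Thus (15) is optimal. With $\xi^\star=\bar\xi-z^\star$ and $u^\star=\bar u-w^\star e_i$, the state $x^\star=(\xi^\star,\xi^\star,u^\star)$ is an equilibrium of the uMPC loop, and $\|x^\star\|>10$.

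*Step 3: one padded step certifies the plan.* At the end of the horizon, $F\xi_N=(1000-100\beta,\ 1000-\beta)$. In (14), inputs $2$ and $3$ saturate and input $1$ lies in $(809,810)$. Therefore

$$\xi_{N+1}=(10-\beta)\,(1/11,\ 1).$$

At this point the LQR input is within $0.1$, entrywise, of $(892.6,\,74.4,\,7.4,\,0,\,-28.3)$. It lies in $\operatorname{Int}\mathcal U$ and gives $\xi_{N+2}=0$. All states of the plan lie in $\operatorname{Int}\mathcal X$. Hence $x_{N+1}^{ext}\in\mathcal O_\infty(0)$, and the plan is certified for every $N_{\tt RG}\ge N+2$.

*Step 4: attraction.* The inequalities verified in Step 2 are strict. For $(x,v)$ near $(x^\star,0)$, the optimizer therefore still has the form (15), with $w$ affine in $(x,v)$. The LQR reaches $x_{ss}(v)$ in two steps, so Step 3 involves only finitely many strict inequalities, which also persist. All nearby pairs $(x,v)$ are thus certified.

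Let $\Lambda=\lambda^{2N-2}h_N>\lambda^2$. For $v=0$, (16) and (18) give

$$z_1^{(i)}=\frac{(F^N\omega)^{(i)}+q_i\lambda z_0^{(i')}}{\Lambda+q_i},\qquad z_1^{(i')}=\lambda z_0^{(i)} .$$

The square of the linear part of this map is the identity multiplied by $\lambda^2q_i/(\Lambda+q_i)<10^{-4}$. The stored states add only zero eigenvalues. Near $(x^\star,0)$, the closed loop is therefore

$$x_{k+1}-x^\star=J(x_k-x^\star)+J_vv_k$$

with $J$ Schur. All proposals satisfy $\|v^+\|\le\|v_0\|$. If $(x_0,v_0)$ is close enough to $(x^\star,0)$, the execution remains in this region and every proposal is adopted. Then $v_k\to0$ and $x_k\to x^\star$. ∎

**Remark 3.** The failure can start from rest. Since $x^\star=x_{ss}(u^\star)$, the steady state of $v_0=(1-\varepsilon)u^\star$ is strictly admissible and close to $x^\star$ for small $\varepsilon>0$. Choose $\mathcal R$ to contain $v_0$, and take $x_0=x_{ss}(v_0)$ and $\kappa^0=1$. The target $r=0$ is accepted at the first test, and the state converges to $x^\star$. Examples with more unstable poles are obtained by appending decoupled scalar plants at rest.

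**Remark 4.** If the plan is frozen once $v_k=r$, the convergence argument of [1] is valid. Freezing does not help with the rule $v^+=v_{k-1}+\kappa(r-v_{k-1})$, $0<\kappa<1$, used near the target in the simulations of [1], because that rule never reaches $r$ from $v_0\neq r$. Step 4 applies to it unchanged. The failure is therefore not caused by zero reference increments.

## 5 Conclusion

Under RGMPC, the convergence of each certified plan does not imply the convergence of the state. The implication holds if $N_{\tt RG}\le N+1$, and it holds for long MPC horizons when there is no unstable pole. With one unstable pole and polytopic input constraints, the governor horizon may be twice the MPC horizon less a constant, and the factor two is sharp in the worst case. With two unstable poles, a single padded step can certify a false, locally attracting equilibrium for every $N\ge2$. The counterexamples use several inputs and specially chosen weights, and the neighborhood in Theorem 4 depends on $N$. Whether these limits are also sharp for single-input plants remains open. The cost comparison (11) restores convergence in all cases without a further optimization problem.
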